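# The Price of Exploration in Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active inverse reinforcement learning (IRL), an agent explores an unknown environment and is told what an expert would have done. Existing guarantees count the samples this takes. We ask how much of the expert's reward the agent must lose while it explores. We use the model of Lindner, Krause and Ramponi (2022), which has $S$ states, $A$ actions and horizon $H$, and in which the reward and the expert vary with the time step but the dynamics do not. Memorizing the expert's actions loses at most $SH^2$ in total, which would be optimal if the dynamics could vary too. We show that, when the expert's action is revealed after each step, the minimax total regret is

$$\tilde\Theta\big(SH\min\{H,\sqrt{AH}\}\big)\qquad\text{for } A\le S,\ H\le SA .$$

For longer horizons we determine it within a factor $\tilde O(\sqrt S)$, and it eventually grows only linearly in $H$, up to logarithms. Our algorithm, VetoIRL, attains the upper bound on every run and for all feasible rewards at once, without estimating the dynamics from observed transitions. The lower bound holds even if the reward is known. The main tool is a new covering bound for optimal Q-functions. We also obtain subquadratic regret when the policy is fixed during each episode, and a lower bound on the sample complexity of active IRL.

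## 1 Introduction

IRL infers what an expert wants from what the expert does. Lindner et al. (2022) study an active version in which the agent explores an unknown environment and observes the expert's recommendation in each state it visits. They bound the number of samples needed to recover a good reward. But an agent that explores by acting also pays for its mistakes, under a reward that it never observes.

Consider a trainee courier who is corrected after every turn. The road network stays the same all day, while the deliveries worth making change by the hour. The right turn at a junction therefore depends on the time. Must the courier risk a ruinous mistake at every junction at every hour, or does the fixed road network limit the damage?

The question is specific to the model of Lindner et al., which combines one transition kernel with $H$ unrelated reward functions. At first sight the single kernel is of no help. Every policy is optimal for some reward, so the expert's $SH$ decisions can be arbitrary, and one wrong decision can cost order $H$. We show that the *expensive* decisions cannot be arbitrary. The expert can have order $SH$ unpredictable decisions worth $\sqrt{AH}$ each, but decisions worth much more than this are partly predictable from one another.

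We make four contributions.

- We show that optimal Q-functions can be described to accuracy $g\ge\tilde\Omega(\sqrt{AH})$ with $\tilde O(SH\sqrt{AH}/g)$ bits, however the reward varies in time (Section 5).
- We give an algorithm whose total regret over any number of episodes is $\tilde O(SH\min\{H,\sqrt{AH},SA\})$ (Section 6.2).
- We prove a lower bound of order $SH\min\{H,\sqrt{AH},A\sqrt S\}$ for $A\le S$. It yields a lower bound for the PAC criterion of Lindner et al. (Section 7).
- We obtain regret $\tilde O(SA^{1/4}H^{7/4})$ when the policy changes only between episodes. Hence the quadratic lower bound for imitation learning fails for an optimal expert under unknown but time-independent dynamics (Section 6.3).

Table 1 summarizes the regret bounds. Appendix B contains the proofs.

| Horizon | Lower bound | Upper bound |
|---|---|---|
| $H\le A$ | $SH^2$ | $SH^2$ |
| $A\le H\le SA$ | $S\sqrt A\,H^{3/2}$ | $S\sqrt A\,H^{3/2}$ |
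| $SA\le H\le S^2A$ | $S^{3/2}AH$ | $S\sqrt A\,H^{3/2}$ |
| $S^2A\le H$ | $S^{3/2}AH$ | $S^2AH$ |

*Table 1: Minimax total regret for $A\le S$, omitting constants and, in the upper bounds, logarithms. The last two rows are not tight.*

## 2 Related Work

The sample complexity of recovering feasible rewards was studied with a generative model by Metelli et al. (2021, 2023), and with exploration by Lindner et al. (2022) and Zhao et al. (2023). The lower bounds of Metelli et al. (2023) and Zhao et al. concern stronger criteria than that of Lindner et al. None of these works charges for the reward lost during exploration.

Our feedback is that of interactive imitation learning (Ross et al., 2011). With time-dependent transitions, Rajaraman et al. (2020) show that the minimax suboptimality after $N$ episodes has order $SH^2/N$, even with interaction and an optimal expert. The bounds of Foster et al. (2024) and Li and Zhang (2025) scale with the logarithm of the size of the policy class. They are also quadratic in $H$ here, because all $A^{SH}$ deterministic policies are possible experts. Known improvements assume, for example, known transitions (Rajaraman et al., 2020, 2021), a small cost per mistake (Ross et al., 2011), or a time-independent expert (Foster et al., 2024). We assume none of these.

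Another line of work models the expert's objective instead of its policy. Joshi et al. (2025), with a method related to that of Syed and Schapire (2007), prove a mistake bound for contextual bandits with a finite reward class. **The weight update in our algorithm is theirs**, applied at several scales at once. Viano et al. (2026) show that interactive imitation is possible given a class that contains the expert's Q-function. Our contribution is to show that time-independent dynamics already provide a small class, and that the resulting regret is optimal in the range stated above. Online inverse linear optimization also admits regret independent of the number of rounds (Gollapudi et al., 2021; Sakaue, 2026; Gupta et al., 2026). There the features of each action are known, which in our problem would require knowing the dynamics.

## 3 Preliminaries

**Environment.** A Markov decision process without reward is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,H,s_0)$ with $S$ states, $A$ actions, initial state $s_0$ and steps $h=0,\dots,H-1$. The kernel $P$ does not depend on $h$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. We assume $S,A,H\ge2$ and set $\iota=\log(4SAH)>3$. Logarithms are natural unless marked otherwise.

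**Rewards and values.** A reward is any table $r_h(s,a)\in[0,1]$. Its optimal value functions satisfy

$$V_H=0,\qquad Q_h=r_h+PV_{h+1},\qquad V_h(s)=\max_aQ_h(s,a).$$

The *gap* of an action is its negated advantage, $\Delta^r_h(s,a)=V_h(s)-Q_h(s,a)\in[0,H]$.

**Feasible rewards.** The expert $\pi^E$ is a Markov policy, possibly stochastic and time-dependent. A reward is *feasible* if $\Delta^r_h(s,a)=0$ whenever $\pi^E_h(a|s)>0$. We denote the feasible set by $\mathcal R$.

## 4 The Regret of Active IRL

### 4.1 Problem Definition

The agent knows $\mathcal S$, $\mathcal A$ and $H$. At step $h$ of episode $k$ it is in state $s^k_h$ and plays an action $a^k_h$. It then observes the next state and an expert action drawn from $\pi^E_h(\cdot|s^k_h)$. It never observes rewards.

**Definition 1 (Cost and minimax regret).** The cost of the first $K$ episodes under $r$, and the minimax regret, are

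$$C_K(r)=\sum_{k=1}^K\sum_{h=0}^{H-1}\Delta^r_h(s^k_h,a^k_h),\qquad 
\mathrm{Reg}(S,A,H)=\inf_{\text{agent}}\ \sup_{\mathcal M,\pi^E}\ \sup_{r\in\mathcal R}\ \sup_K\ \mathbb E\,C_K(r).$$

The following standard identity shows that the expected cost is the usual regret.

**Lemma 2.** For every agent, $\mathbb E\,C_K(r)=KV_0(s_0)-\mathbb E\sum_{k,h}r_h(s^k_h,a^k_h)$. Given the history up to any step, the expected cost of the rest of that episode is at most $H$.

### 4.2 Memorization

Call a pair $(h,s)$ *fresh* until the agent has recorded an expert action there. An agent that replays recorded actions pays only at fresh pairs, so its cost is at most $SH^2$.

**Proposition 3.** If the kernel may depend on $h$, the minimax regret is $\Theta(SH^2)$ for all $S\ge32$, $H\ge16$ and $A\ge2$.

This is the regret analogue of the lower bound of Rajaraman et al. (2020). Any improvement must therefore use the fact that all steps share one kernel.

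## 5 Compressing Optimal Value Functions

Over $L$ consecutive steps, rewards change a value by at most $L$. Any larger change comes from the kernel. We therefore store the value function every $L$ steps and interpolate with a coarse kernel, ignoring the rewards in between.

**Definition 4 (Sketch).** Let $L,n$ be positive integers. The *checkpoints* are the multiples of $L$ in $\{1,\dots,H-1\}$. An *$(L,n)$-sketch* consists of a kernel $\tilde P$ whose entries are multiples of $1/n$, and a vector $v_h\in\{0,\dots,H\}^{\mathcal S}$ for each checkpoint $h$. It is decoded backwards from $\tilde V_H=0$ by

$$\tilde Q_h=\tilde P\tilde V_{h+1},\qquad 
\tilde V_h(s)=\begin{cases}v_h(s)&\text{if $h$ is a checkpoint,}\\ \max_a\tilde Q_h(s,a)&\text{otherwise.}\end{cases}$$

**Lemma 5 (Error of a sketch).** For all $P,r,L,n$ and $0<\eta\le1/(2H)$, some $(L,n)$-sketch satisfies

$$\max_{h,s,a}|\tilde Q_h(s,a)-Q_h(s,a)|\le \eta H^2+\frac{L\iota}{\eta n}+3L .$$

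We obtain $\tilde P$ by sampling from $P$, as in Maurey's empirical method (Pisier, 1981). The sampling is only an existence argument, and the agent never performs it. For the best $\eta$ the sampling error grows like $\sqrt L$ rather than $L$. This gain is familiar from the total variance argument of Azar et al. (2013). We derive it from two logarithmic transforms of the value function.

Accuracy $g$ requires $n\approx LH^2/g^2$. Up to logarithms, the kernel then takes $SAn$ bits and the checkpoints take $SH/L$ bits. The two are equal at $L\approx g/\sqrt{AH}$. Define

$$\Lambda=\min\{\sqrt{AH\iota},\,SA\}.$$

**Theorem 6 (Covering bound).** For $9\Lambda\le g\le H$ there is a set $\mathcal Q_g$ of tables, depending only on $\mathcal S,\mathcal A,H,g$, with

$$\log|\mathcal Q_g|\le \frac{21\,SH\Lambda\iota}{g},$$

such that the optimal Q-function of every pair $(P,r)$ is within $g$, in every entry, of some member of $\mathcal Q_g$.

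## 6 Exploration with Vetoes

### 6.1 The Algorithm

Let $\mathcal G$ be the set of numbers $9\Lambda\cdot2^i$, $i=0,1,\dots$, that are at most $H$. A *hypothesis* is a pair $f=(g,\tilde Q)$ with $g\in\mathcal G$ and $\tilde Q\in\mathcal Q_g$. It *vetoes* action $a$ at $(h,s)$ if

$$\max_b\tilde Q_h(s,b)-\tilde Q_h(s,a)>2g.$$

Given weights $w(f)$, let $W(h,s,a)$ be the total weight of the hypotheses that veto $a$ at $(h,s)$.

> **Algorithm 1: VetoIRL**
>
> 1. Give each hypothesis $(g,\tilde Q)$ the weight $1/(|\mathcal G||\mathcal Q_g|)$.
> 2. At a pair $(h,s)$ that is not fresh, play the recorded expert action.
> 3. At a fresh pair, play $a\in\arg\min_bW(h,s,b)$ and record the expert action $a^E$. Set the weight of every hypothesis that vetoes $a^E$ to zero. Double the weight of every other hypothesis that vetoes $a$.

If $\mathcal G$ is empty, the algorithm just memorizes.

The agent cannot tell whether a disagreement with the expert was harmless or expensive. The doubling rule of Joshi et al. (2025) handles this difficulty. Every expensive mistake doubles the weight of an accurate hypothesis, while the total weight never grows.

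### 6.2 Regret of VetoIRL

Let $B=300\,\Lambda\iota\log_2H$, so that $B=\tilde O(\min\{\sqrt{AH},SA\})$.

**Theorem 7 (Upper bound).** For every $\mathcal M$ and $\pi^E$, on every run of VetoIRL,

$$\sup_K\ \sup_{r\in\mathcal R}\ C_K(r)\le SH\min\{H,B\}.$$

The reward in this bound may be chosen after the run. The proof also allows an adversary to choose the visited states, since it uses only that some time-independent kernel makes the expert optimal.

### 6.3 Policies That Are Fixed During an Episode

The algorithm of Lindner et al. commits to a policy before exploring. VetoIRL can do the same. Fix an integer $m\ge1$ and freeze the weights and records during each episode, so that the agent plays a deterministic Markov policy $\pi_k$. After the episode, record all expert actions. Update the weights using only the first $m$ fresh pairs of the episode, or all of them if there are fewer:

$$w(f)\leftarrow\begin{cases}0&\text{if $f$ vetoes the expert's action at one of these pairs,}\\ w(f)\,(1+N_f/m)&\text{otherwise.}\end{cases}\tag{1}$$

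Here $N_f$ counts the pairs among these at which $f$ vetoes the agent's action.

**Theorem 8 (Episodic updates).** With $m=\lceil\sqrt{H/B}\,\rceil$, for every $K$ and every feasible $r$,

$$\mathbb E\,C_K(r)\le3SH\sqrt{HB}=\tilde O\big(S\min\{A^{1/4}H^{7/4},\ \sqrt{SA}\,H^{3/2}\}\big).$$

By Lemma 2, a uniformly random one of $\pi_1,\dots,\pi_N$ has expected suboptimality $\tilde O(SA^{1/4}H^{7/4}/N)$ for each feasible reward. When $A\ll H$, this is below the rate $SH^2/N$ that is unavoidable with time-dependent dynamics.

## 7 Lower Bounds

Define $\Phi=\min\{H,\sqrt{AH},A\sqrt S\}$. Throughout this section, $S\ge32$, $H\ge16$ and $2\le A\le S$, and $c>0$ is a universal constant. For $A>S$, the results hold with $A$ replaced by $S$, by duplicating actions.

**Theorem 9 (Lower bound).** $\mathrm{Reg}(S,A,H)\ge c\,SH\Phi$. This holds with a deterministic expert, even if the agent is given the reward.

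If $H\le SA$, then $\sqrt{AH}\le A\sqrt S$. In this range Theorems 7 and 9 give

$$\mathrm{Reg}(S,A,H)=\tilde\Theta\big(SH\min\{H,\sqrt{AH}\}\big).$$

The hard instances turn one kernel into many different decisions by using cycles of coprime lengths. The time modulo $q\approx A$ selects which pair of actions is worth considering. Each pair hides $p\approx H/A$ random signs in its transition probabilities. The time modulo $p$ selects one of $p$ nearly orthogonal linear combinations of these signs, and that combination determines the better action of the pair. This gives order $SH$ decisions, each worth about $H/\sqrt p\approx\sqrt{AH}$. An episode reveals at most two bits about them.

The same instances bound the sample complexity. In the PAC criterion of Lindner et al. (Definition 2), an algorithm outputs an estimated problem $(\widehat{\mathcal M},\hat\pi^E)$ with feasible set $\widehat{\mathcal R}$. The first condition of the criterion asks that, with probability at least $1-\delta$,

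$$\inf_{\hat r\in\widehat{\mathcal R}}\ \sup_{\hat\pi\text{ optimal in }\widehat{\mathcal M}\cup\hat r}\ \max_a\big|Q_0(s_0,a)-Q^{\hat\pi}_0(s_0,a)\big|\le\epsilon\quad\text{for all }r\in\mathcal R,\tag{2}$$

where both Q-functions are evaluated in $\mathcal M$ with reward $r$.

**Theorem 10 (Sample complexity).** Suppose an algorithm outputs a policy after $N\ge SH$ episodes, during which it may even see the expert's action before acting. On some instance and feasible reward, the output has suboptimality at least $cSH\Phi/N$ with probability at least $1/20$. Consequently, for $\delta<1/20$ and $\epsilon<c\Phi$, condition (2) requires at least $cSH\Phi/\epsilon$ episodes.

## 8 Conclusion

A single transition kernel does not restrict the expert's policy, but it restricts how much the agent's mistakes can cost. As the horizon grows, its exponent in the minimax regret falls from $2$ to $3/2$ and finally to $1$. In the range where our bounds match, neither estimating the dynamics nor knowing the reward improves the worst case by more than logarithmic factors.

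Three questions remain open. For $H>SA$, our bounds differ by a factor of up to $\tilde O(\sqrt S)$. For policies fixed during an episode, with $A$ constant and $H\le S$, we locate the exponent of $H$ only between $3/2$ and $7/4$, and we have no upper bound matching Theorem 10. Finally, VetoIRL maintains exponentially many weights, and we do not know whether its regret can be attained in polynomial time.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $Q_h,\ V_h,\ \Delta^r_h$ | Optimal values and gaps for $(P,r)$ |
| $\mathcal R,\ C_K(r)$ | Feasible set; cost of $K$ episodes |
| $\iota$ | $\log(4SAH)$ |
| $\Lambda,\ B$ | $\min\{\sqrt{AH\iota},SA\}$; $300\Lambda\iota\log_2H$ |
| $\Phi$ | $\min\{H,\sqrt{AH},A\sqrt S\}$ |
| $\mathcal G,\ \mathcal Q_g$ | Set of scales; cover at scale $g$ |

## B Proofs

### B.1 The Regret Identity and Memorization

**Proof of Lemma 2.** Given the history through $(s_h,a_h)$, the gap $\Delta^r_h(s_h,a_h)$ is the conditional expectation of $V_h(s_h)-r_h(s_h,a_h)-V_{h+1}(s_{h+1})$. Sum over $h\ge t$ and condition on the history through $s_t$. The sum telescopes to $V_t(s_t)$ minus the expected remaining reward, which is at most $H$. Taking $t=0$ and summing over episodes gives the identity. ∎

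**Proof of Proposition 3.** Memorization gives the upper bound. For the lower bound, let $T=\lfloor H/4\rfloor$ and $d=S-3$. At each step in $s_0$, the agent moves with probability $1/T$ to one of $d$ decision states, chosen uniformly, and otherwise stays. There are also two absorbing states. One has reward $1$, and all other rewards are $0$. For each step and decision state, an independent fair coin determines which of two actions leads to which absorbing state. Any further actions copy the first. The expert chooses the action that leads to the reward, and plays a fixed action outside the decision states.

Each of the $dT$ decision pairs with $1\le h\le T$ is reached with probability at least $(1-1/T)^{T-1}/(dT)\ge1/(3dT)$. In each of the first $\lceil dT/2\rceil$ episodes, at least half of these pairs are unvisited. The agent thus reaches an unvisited one with probability at least $1/6$. It then chooses wrongly with probability $1/2$ and loses at least $H/2$. The total expected cost is $\Omega(dTH)=\Omega(SH^2)$. ∎

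### B.2 Compressing Optimal Value Functions

**Proof of Lemma 5.** On $[0,H]$ define the increasing functions

$$F(x)=\tfrac1\eta\log(1+\eta x),\qquad G(x)=-\tfrac1\eta\log(1-\eta x).$$

Since $\eta x\le1/2$, the function $G$ is $2$-Lipschitz, and

$$x-\eta H^2\le F(x)\le x\le G(x)\le x+\eta H^2.\tag{3}$$

*Choosing the kernel.* For each $(s,a)$, let $\tilde P(\cdot|s,a)$ be the empirical distribution of $n$ independent draws from $P(\cdot|s,a)$. Fix $(h,s,a)$ and omit the argument $(s,a)$. The function $V_{h+1}$ does not depend on the draws, so

$$\mathbb E\,e^{\eta n\,\tilde P[F(V_{h+1})]}=(1+\eta PV_{h+1})^n=e^{\eta nF(PV_{h+1})},$$

$$\mathbb E\,e^{-\eta n\,\tilde P[G(V_{h+1})]}=(1-\eta PV_{h+1})^n=e^{-\eta nG(PV_{h+1})}.$$

Let $\beta=\iota/(\eta n)$. By Markov's inequality, each of the inequalities

$$\tilde P[F(V_{h+1})]\le F(PV_{h+1})+\beta,\qquad \tilde P[G(V_{h+1})]\ge G(PV_{h+1})-\beta$$

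fails with probability at most $e^{-\iota}$. As $2SAHe^{-\iota}=1/2$, some $\tilde P$ satisfies both for all $(h,s,a)$. Fix such a kernel. Since $PV_{h+1}\le Q_h\le PV_{h+1}+1$, it satisfies

$$\tilde P[F(V_{h+1})]\le F(Q_h)+\beta,\qquad \tilde P[G(V_{h+1})]\ge G(Q_h)-\beta-2.\tag{4}$$

*Propagating the error.* At each checkpoint take $v_h=\lfloor V_h\rfloor$. For $1\le h\le H$, let $j(h)$ be the smallest $j\ge0$ such that $h+j$ is a checkpoint or equals $H$. Then $j(h)\le L-1$. We show by backward induction that

$$G(V_h)-\eta H^2-1-(\beta+2)j(h)\ \le\ \tilde V_h\ \le\ F(V_h)+\eta H^2+\beta j(h).\tag{5}$$

If $j(h)=0$, then $\tilde V_h=\lfloor V_h\rfloor$, and (5) follows from (3).

Whenever (5) holds at $h+1$, we can apply the stochastic kernel $\tilde P$ to it and use (4). With $j'=j(h+1)+1$, this gives

$$G(Q_h)-\eta H^2-1-(\beta+2)j'\ \le\ \tilde Q_h\ \le\ F(Q_h)+\eta H^2+\beta j'.\tag{6}$$

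If $j(h)>0$, then $j(h)=j'$ and $\tilde V_h=\max_a\tilde Q_h$. Because $F$ and $G$ are increasing, maximizing (6) over actions gives (5) at $h$. This completes the induction.

Hence (6) holds for all $0\le h<H$, with $j'\le L$. Using $F(x)\le x\le G(x)$, we conclude that

$$|\tilde Q_h-Q_h|\le\eta H^2+1+(\beta+2)L\le\eta H^2+\beta L+3L.\qquad∎$$

**Proof of Theorem 6.** Set

$$L=\Big\lfloor\frac g{9\Lambda}\Big\rfloor\ge1,\qquad n=\Big\lceil\frac{9LH^2\iota}{g^2}\Big\rceil,\qquad\eta=\frac g{3H^2}\le\frac1{2H}.$$

Let $\mathcal Q_g$ consist of the decoded tables of all $(L,n)$-sketches. Each of the three terms in Lemma 5 is at most $g/3$, so $\mathcal Q_g$ is a cover at accuracy $g$. It remains to count the sketches.

There are at most $H/L$ checkpoints, and $L\ge g/(18\Lambda)$. The logarithm of the number of choices of checkpoint vectors is therefore at most

$$(SH/L)\log(H+1)\le18SH\Lambda\iota/g.$$

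To count the kernels, note that $n\le1+H^2\iota/(g\Lambda)$. There are two cases.

*Case $\Lambda=\sqrt{AH\iota}$.* Each row is determined by a list of $n$ states. The logarithm of the number of kernels is thus at most

$$SAn\iota\le SA\iota+\frac{SAH^2\iota^2}{g\Lambda}=SA\iota+\frac{SH\Lambda\iota}g.$$

Since $\Lambda\le H$, we have $A\le H$ and hence $A\le\Lambda$. Together with $g\le H$, this bounds the sum by $2SH\Lambda\iota/g$.

*Case $\Lambda=SA$.* Each of the $S^2A$ entries takes one of $n+1\le H^2\iota$ values. The logarithm of the number of kernels is thus at most $3S^2A\iota\le3SH\Lambda\iota/g$.

Adding the counts for checkpoints and kernels proves the theorem. ∎

### B.3 Regret of VetoIRL

Step 3 of Algorithm 1 is update (1) with $m=1$, applied after each fresh pair. The following lemma therefore covers both versions. For $m=1$ it is the argument of Joshi et al. (2025).

**Lemma B.1.** Suppose the initial weights $w_0$ sum to one. In each round, actions minimizing the current $W$ are chosen at up to $m$ pairs, and update (1) is then applied to these pairs. If $f$ never vetoes an expert action, the sum of $N_f$ over all rounds is at most $m\log_2(1/w_0(f))$.

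*Proof.* Consider a nonempty round with pairs $x_i$, agent actions $a_i$ and expert actions $a^E_i$. The weight added in the round is at most

$$\frac1m\sum_iW(x_i,a_i)\le\frac1m\sum_iW(x_i,a^E_i)\le\max_iW(x_i,a^E_i).$$

The right side is at most the weight removed, so the total weight never exceeds one. In each round, the weight of $f$ is multiplied by $1+N_f/m\ge2^{N_f/m}$, because $N_f/m\in[0,1]$. Thus $w_0(f)\,2^{\sum N_f/m}\le1$. ∎

Call a step *processed* if it is used in a weight update.

**Lemma B.2.** On every run and for every feasible $r$, the gaps of the processed steps sum to at most $mSHB$.

*Proof.* Fix $r\in\mathcal R$ and $g\in\mathcal G$. Choose $\tilde Q\in\mathcal Q_g$ within $g$ of $Q$. Its gaps differ from the true gaps by at most $2g$. So $f=(g,\tilde Q)$ never vetoes an expert action, and it vetoes every action whose gap exceeds $4g$.

We have $|\mathcal G|\le\log_2H$, and therefore $\log|\mathcal G|\le\iota\le SH\Lambda\iota/g$. By Lemma B.1 and Theorem 6, the number of processed steps with gap above $4g$ is at most

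$$m\log_2(|\mathcal G||\mathcal Q_g|)\le\frac{22}{\log2}\cdot\frac{mSH\Lambda\iota}g\le\frac{32\,mSH\Lambda\iota}g.$$

The processed steps with gap in $(4g,8g]$ thus cost at most $256\,mSH\Lambda\iota$.

Every gap above $36\Lambda$ lies in $(4g,8g]$ for some $g\in\mathcal G$. There are at most $SH$ processed steps, so the smaller gaps contribute at most $36SH\Lambda$. The total is at most

$$36SH\Lambda+256\,mSH\Lambda\iota\log_2H\le mSHB.\qquad∎$$

**Proof of Theorem 7.** A recorded expert action has gap zero under every feasible reward. All cost therefore arises at fresh pairs, which gives the bound $SH^2$. Every step at a fresh pair is processed, so Lemma B.2 with $m=1$ gives the bound $SHB$. ∎

**Proof of Theorem 8.** The processed steps cost at most $mSHB$. Any other step with a positive gap occurs at or after the time when its episode reaches an $(m+1)$-th fresh pair. This is a stopping time, so by Lemma 2 the conditional expected cost from then to the end of the episode is at most $H$.

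Each pair is visited while fresh at most once. Hence at most $SH/m$ episodes reach this stopping time, and

$$\mathbb E\,C_K(r)\le mSHB+SH^2/m.$$

If $B\le H$, then $\sqrt{H/B}\le m\le2\sqrt{H/B}$, and the right side is at most $3SH\sqrt{HB}$. If $B>H$, the memorization bound $SH^2$ already implies the claim. ∎

### B.4 Lower Bounds

**Parameters.** Let $d=\lfloor S/4\rfloor$. Let $q\ge1$ be the largest power of two that is at most $\min\{A/2,S/4,H/16\}$. Let $p$ be the largest prime that is at most $\min\{S/8,H/(4q)\}$. This last minimum is at least $4$, so $p$ is odd and coprime to $q$. Put

$$T=pq\le H/4,\qquad D=dT.$$

Since $A\le S$, we have $q\ge\min\{A,H\}/32$. By Bertrand's postulate, $p\ge\min\{S,H/q\}/16$. Therefore

$$\frac D{\sqrt p}=dq\sqrt p\ \ge\ \frac d4\min\{q\sqrt S,\sqrt{qH}\}=\Omega(S\Phi).\tag{7}$$

**States and actions.** The states are:

- the initial state $s_0$ and an absorbing sink;
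- decision states $x\in[d]$;
- an address cycle $y_z$, $z\in\mathbb Z_q$;
- two data cycles $c^{+1}_z$ and $c^{-1}_z$, $z\in\mathbb Z_p$.

This uses $2+d+q+2p\le S$ states. Any others are absorbing and unreachable. The actions are pairs $(b,\sigma)\in\mathbb Z_q\times\{\pm1\}$. Any others are copies of $(0,+1)$, and we identify them with it.

**Transitions.** The kernel depends on a parameter $\rho\in(0,1]$ and on $D$ hidden signs $u(x,b,i)\in\{\pm1\}$, indexed by $[d]\times\mathbb Z_q\times\mathbb Z_p$. Actions matter only in decision states.

- At each step in $s_0$, the agent leaves with probability $1/T$. On leaving, it moves to a uniform decision state with probability $\rho$, and to the sink otherwise.
- In decision state $x$, action $(b,\sigma)$ leads to $y_b$ with probability $1/2$. Otherwise it leads to $c_i^{\sigma u(x,b,i)}$ for a uniform $i\in\mathbb Z_p$.
- On each cycle, the index $z$ increases by one per step.

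**Reward.** Let $\chi$ be the Legendre symbol modulo $p$, with $\chi(0)=0$. The reward does not depend on $u$. It is

$$r_h(y_z)=\mathbf 1\{z\equiv h \bmod q\},\qquad r_h(c^\sigma_z)=\tfrac12\big(1+\sigma\chi(z-h)\big),$$

and zero elsewhere. We use the classical identity

$$\sum_{t\in\mathbb Z_p}\chi(i-t)\chi(i'-t)=p\,\mathbf 1\{i=i'\}-1.$$

It is immediate for $i=i'$. For $i\ne i'$, the sum equals $\sum_{w\ne0}\chi(1+(i'-i)/w)=\sum_{v\ne1}\chi(v)=-1$. The identity implies that, for every $\alpha\in\mathbb R^p$,

$$\sum_{t\in\mathbb Z_p}\Big(\sum_i\alpha_i\chi(i-t)\Big)^2\le p\|\alpha\|_2^2.\tag{8}$$

**Gaps and expert.** Along a cycle, $z-h$ is constant modulo the length of the cycle, so the reward per step is constant. With $t=h+1$, it follows that

$$Q_h\big(x,(b,\sigma)\big)=(H-t)\Big[\tfrac12\mathbf 1\{b\equiv t\bmod q\}+\tfrac14+\frac\sigma{4p}\sum_iu(x,b,i)\chi(i-t)\Big].$$

Define

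$$Y_{x,h}=\sum_iu(x,\,t\bmod q,\,i)\,\chi(i-t).$$

An action with $b\not\equiv t$ has value at most $(H-t)/2$. Hence $V_h(x)=(H-t)\big[\tfrac34+|Y_{x,h}|/(4p)\big]$.

The expert plays $(t\bmod q,\ \operatorname{sign}Y_{x,h})$ in decision states, with $\operatorname{sign}0=+1$, and plays $(0,+1)$ elsewhere. This makes $r$ feasible. Moreover, every action satisfies

$$\Delta^r_h\big(x,(b,\sigma)\big)\ \ge\ \frac{H-t}{4p}\big(|Y_{x,h}|-\sigma Y_{x,h}\big).\tag{9}$$

For $b\equiv t$ this is an equality. For other $b$, the gap is at least $(H-t)(p+|Y_{x,h}|)/(4p)$, and (9) follows from $|Y_{x,h}|\le p$.

From now on, draw $u$ uniformly at random.

**Lemma B.3 (Loss of the next episode).** Suppose that $\rho k\le D/48$. After $k$ episodes, the agent selects a rule for one more episode, in which it sees each expert action only after acting. There is a random variable $Z\in[0,2\sqrt p]$ with $\mathbb EZ\ge\sqrt p/5$ such that the expected cost of this episode, given $u$ and the past, is at least $\rho HZ/(24p)$.

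*Proof.* **Step 1: the past reveals little.** Let $\xi$ collect the agent's random seed and the following draws for each of the first $k$ episodes: the time of leaving $s_0$, the destination, the fair coin, and the index $i$. Then $\xi$ is independent of $u$. It determines the number $J$ of episodes that reach a decision state, and $\mathbb EJ\le\rho k$.

Given $\xi$, the history is determined by two bits for each such episode: the expert's sign, and the sign $u(x,b,i)$ for the action played. This is true whether the expert's action was seen before or after acting. Let $\mathcal H$ consist of $\xi$ and these bits. The conditional Shannon entropy of $u$ then satisfies

$$\mathrm{Ent}(u\mid\mathcal H)\ge(D-2\rho k)\log2.$$

Let $\bar u=\mathbb E[u\mid\mathcal H]$. By Pinsker's inequality, a random sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. Subadditivity of entropy gives $\mathrm{Ent}(u\mid\mathcal H)\le D\log2-\frac12\mathbb E\|\bar u\|_2^2$. Combining the two bounds,

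$$\mathbb E\|\bar u\|_2^2\le4\rho k\log2\le D/16.\tag{10}$$

**Step 2: the cost dominates $Z$.** Observations in $s_0$ do not depend on $u$. So the mean sign $\sigma_{x,h}\in[-1,1]$ that the agent plays on reaching $x$ at step $h$ is a function of $\mathcal H$. Define

$$Z=\frac1D\sum_{x\in[d]}\sum_{h=1}^T\big(|Y_{x,h}|-\sigma_{x,h}Y_{x,h}\big).$$

Every summand is nonnegative. Each pair in the sum is reached with probability at least $\rho(1-1/T)^{T-1}/D\ge\rho/(3D)$, and it has $H-t\ge H/2$. By (9), the conditional expected cost is at least $\rho HZ/(24p)$.

**Step 3: the size of $Z$.** As $h$ runs over $1,\dots,T$, the pair $(t\bmod q,\ t\bmod p)$ takes every value exactly once, by the Chinese remainder theorem. Let $\bar Y_{x,h}=\mathbb E[Y_{x,h}\mid\mathcal H]$. Apply (8) to each vector $u(x,b,\cdot)$ and each vector $\bar u(x,b,\cdot)$, and sum over $x$ and $b$. This gives

$$\frac1D\sum_{x,h}Y_{x,h}^2\le p,\qquad\frac1D\sum_{x,h}\bar Y_{x,h}^2\le\frac{p\|\bar u\|_2^2}D.$$

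By Cauchy–Schwarz, the first inequality gives $Z\le2\sqrt p$. The second, together with (10), gives

$$\frac1D\sum_{x,h}\mathbb E[\sigma_{x,h}Y_{x,h}]\le\frac1D\sum_{x,h}\mathbb E|\bar Y_{x,h}|\le\frac{\sqrt p}4.$$

Each $Y=Y_{x,h}$ is a sum of $p-1$ independent uniform signs. So $\mathbb EY^2=p-1$ and $\mathbb EY^4\le3(p-1)^2$. By Hölder's inequality and $p\ge3$,

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\frac{p-1}3}\ge\frac9{20}\sqrt p.$$

Therefore $\mathbb EZ\ge(9/20-1/4)\sqrt p=\sqrt p/5$. ∎

**Proof of Theorem 9.** Take $\rho=1$. By Lemma B.3, episode $k+1$ has expected cost at least $H/(120\sqrt p)$ for each $k=0,\dots,\lfloor D/48\rfloor$. The total expected cost, averaged over $u$, is at least $DH/(5760\sqrt p)$. By (7), this is $\Omega(SH\Phi)$, and some fixed $u$ attains at least the average. The reward is the same for all $u$, so revealing it does not change the argument. ∎

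**Proof of Theorem 10.** Take $\rho=D/(48N)$, which is at most one because $D\le SH\le N$. Apply Lemma B.3 with $k=N$ to the output policy. Since $Z\le2\sqrt p$ and $\mathbb EZ\ge\sqrt p/5$, we have $Z\ge\sqrt p/10$ with probability at least $1/20$. On this event, Lemma 2 and (7) show that the suboptimality is at least

$$\frac{\rho H}{240\sqrt p}=\frac{DH}{11520\,N\sqrt p}\ge\frac{cSH\Phi}N.$$

The same probability bound then holds for some fixed $u$.

For the second claim, note that $\hat\pi^E$ is optimal in $\widehat{\mathcal M}\cup\hat r$ for every $\hat r\in\widehat{\mathcal R}$. In our instances all actions at $s_0$ are equivalent, so (2) implies that $\hat\pi^E$ has suboptimality at most $\epsilon$ under $r$. Suppose an algorithm satisfies (2) after $N$ episodes with $\delta<1/20$. Pad its run to $\max\{N,SH\}$ episodes and apply the first claim to $\hat\pi^E$. This gives $\epsilon\ge cSH\Phi/\max\{N,SH\}$. If $\epsilon<c\Phi$, then $N>SH$, and so $N\ge cSH\Phi/\epsilon$. ∎
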